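\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\thr}{\underline{\eta}}
\newcommand{\mb}{\mathbf}

\begin{document}

\title{Finding a Long Burst of Known Length via Nonadaptive Semiquantitative Group Testing: An Additive Logarithmic Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A burst of $\ell$ consecutive positives, with $\ell$ known, is to be located among $n$ items by nonadaptive tests whose counts are quantized at thresholds $\eta_1<\dots<\eta_s$. For special values of $\ell$ and $\eta_s$, Li, Gabrys, Sima, Shomorony and Milenkovic did this with about $\frac{\ell}{2\eta_s}+\log_{s+1}\frac n\ell$ tests, which is within a factor of about two of their lower bound. For arbitrary thresholds and all $\ell\ge2\eta_s$ and $n\ge3\ell$, we determine the minimum number of tests up to an additive $O(\log\ell)$ that does not depend on $n$. The minimum lies between $\mu-2$ and $\mu+\log_2g-\log_{s+1}g+O(\log\frac{\ell}{\eta_s})$, where $\mu$ is a weighted counting bound and $g$ is the largest gap in the sequence $0,\eta_1,\dots,\eta_s$. The term in $g$ cannot be reduced in general. In the same range, as the number of tests grows, we obtain an asymptotically exact entropy formula for fixed thresholds, for a single threshold, for the saturation model, and for all thresholds with $\ell/(\eta_s\log(2\eta_s))\to\infty$.
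\end{abstract}

\section{Introduction}

In group testing (GT), which goes back to Dorfman~\cite{dorfman}, one looks for a few \emph{positive} items by testing pools of items. A classical test reports whether its pool contains a positive. A scheme is \emph{nonadaptive} if all of its pools are fixed before any outcome is seen.

Colbourn~\cite{colbourn} studied linearly ordered items whose positives form one burst of length at most $\ell$, and showed that $\Theta(\ell+\log n)$ nonadaptive classical tests are needed. His design was refined in~\cite{muller,lin,bui}.

Assays such as quantitative PCR return more than one bit. Semiquantitative GT (SQGT), due to Emad and Milenkovic~\cite{emad}, models this by reporting how many of the thresholds $\thr=(\eta_1,\dots,\eta_s)$ are reached by the number of positives in the pool.

Li, Gabrys, Sima, Shomorony and Milenkovic~\cite{li} combined the two models. For a burst of known length $\ell$, they proved that the least number $m^*$ of tests satisfies
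\begin{equation}\label{eq:old}
m^*\ge\max\Big\{\frac{\ell}{2\eta_s},\ \log_{s+1}(n-\ell+1)\Big\}.
\end{equation}
Their main theorem~\cite[Thm.~4]{li} gives a scheme with roughly
\begin{equation}\label{eq:sum}
\frac{\ell}{2\eta_s}+\log_{s+1}\frac{n-\ell+1}{\ell}
\end{equation}
tests, provided that
\begin{equation}\label{eq:special}
\eta_s=2^{j-1}+2,\qquad \ell=i2^j+1,\qquad i>2(j+1)
\end{equation}
for positive integers $i,j$. To our knowledge, the factor of two between \eqref{eq:old} and \eqref{eq:sum} has not been narrowed since.

We show that neither the maximum nor the sum is the right answer in general. A test can change its outcome often only if it meets the burst in many items. Following a long burst therefore pushes the outcomes toward high levels, and this lowers their entropy. For all $\ell\ge2\eta_s$ and $n\ge3\ell$, our contributions are as follows.
\begin{enumerate}
\item A lower bound $m^*\ge\mu-2$ for arbitrary thresholds. The quantity $\mu$ (Definition~\ref{def:mu}) counts only outcome vectors of sufficiently high weight.
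\item A construction for arbitrary thresholds with at most
\[
\mu+\log_2g-\log_{s+1}g+O\big(\log(\ell/\eta_s)\big)
\]
tests, where $g$ is the largest gap in $0,\eta_1,\dots,\eta_s$. For every $s$ and $g$, some instance needs the term $\log_2g-\log_{s+1}g$, up to an additive constant.
\item An entropy formula $\mu_0$ with $m^*=(1+o(1))\mu_0$ whenever $\mu_0\to\infty$ and the term in $g$ is $o(\mu_0)$. This covers fixed thresholds, one threshold of any size, the saturation model $\thr=(1,\dots,s)$, and all thresholds with $\ell/(\eta_s\log(2\eta_s))\to\infty$.
\end{enumerate}

We add two comments. First, it was observed in~\cite{li} that the largest threshold matters more than the others. When $\ell$ is proportional to $\log n$, however, the positions of the lower thresholds can affect the leading constant (Remark~\ref{rem:fixed}). Second, if $s\ge2$ and $\log g$ is comparable to $\mu$, our bounds do not determine the leading constant. Even then, for all parameters~\eqref{eq:special} with $n\ge3\ell$ and $\mu\to\infty$, they differ by a factor of at most $3/2+o(1)$. Our implied constants are absolute but large, so we claim no gain on small instances.

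Several ingredients come from earlier work. The sketch-and-refine plan, the slowly varying Gray code rows and the device in Lemma~\ref{lem:flip} are adapted from~\cite{li}. Lemma~\ref{lem:pair} sharpens an argument given there, which in turn follows~\cite{colbourn}. Interleaving two sequences at fixed phases is familiar from Gray codes with long runs~\cite{goddyn} and from multiset Gray codes~\cite{chen}. Removing ambiguity by sending a graph coloring goes back to Witsenhausen~\cite{wits}. The main new ingredient is a sketch whose rows record the coarse and the fine position of the burst at the same time.

Section~II fixes the notation and Section~III proves the lower bounds. Section~IV states and proves the upper bounds and the entropy formula.

\section{Problem Formulation}

Columns are indexed from $0$. Unmarked logarithms and entropies are to base $2$, and all constants in $O(\cdot)$ are absolute. The thresholds are integers $0<\eta_1<\dots<\eta_s$. We put $\eta_0=0$ and
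\[
u=\eta_s,\quad g=\max_{1\le j\le s}(\eta_j-\eta_{j-1}),\quad N=n-\ell+1.
\]
Throughout the paper we assume
\begin{equation}\label{eq:range}
\ell\ge2u,\qquad n\ge3\ell.
\end{equation}
The first inequality holds for all parameters in~\eqref{eq:special}.

\underline{Bursts}: The burst with \emph{head} $t\in\{0,\dots,N-1\}$ consists of the columns $t,\dots,t+\ell-1$. The \emph{phase} of a head or column $t$ is $t\bmod\ell$.

\underline{SQGT measurements}: A test is a row of a binary matrix with $n$ columns. Its \emph{count} $w$ at head $t$ is the number of its ones inside that burst. Its \emph{outcome} is $\thr(w)=\max\{j:\eta_j\le w\}$. The outcome of a matrix is the vector of the outcomes of its rows.

\underline{Correct burst detection}: A set of heads is \emph{resolved} by a matrix if its members have pairwise different outcomes. Two sets of heads \emph{collide} if some outcome occurs in both. A matrix solves the problem $B(n,\ell,\thr)$ if it resolves the set of all $N$ heads, and $m^*$ is the least number of rows of such a matrix.

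\begin{definition}\label{def:mu}
Let $c_j=\eta_{j+1}-1$ for $0\le j<s$, and let $c_s=u$. The \emph{weight} of a word $a\in\{0,\dots,s\}^m$ is $c(a)=\sum_rc_{a(r)}$. Let $A(m,W)$ be the number of words of length $m$ and weight at least $W$, and put
\[
\mu=\min\{m:\ A(m,\ell/2)\ge N\}.
\]
\end{definition}

\begin{example}
The thresholds $(1,2,4)$ give the weights $(c_0,\dots,c_3)=(0,1,3,4)$. In the saturation model, $c_j=j$.
\end{example}

We have $0\le c_0<\dots<c_s=u$, $\thr(c_j)=j$ and $\min\{w,u\}\le c_{\thr(w)}$. Also, $\mu$ is at least the right side of~\eqref{eq:old}. Appending an arbitrary symbol, appending the symbol $s$, and deleting a symbol give the following three inequalities.

\begin{fact}\label{fact:A}
We have $A(m+1,W)\ge(s+1)A(m,W)$ and
\[
A(m,W-u)\le A(m+1,W)\le(s+1)A(m,W-u).
\]
\end{fact}

We also use the standard reflected Gray codes.

\begin{fact}\label{fact:gray}
The words of $\{0,\dots,s\}^m$ can be listed so that consecutive words differ in one coordinate, and there by $1$. For $s=1$ and $m\ge1$ the list can be made cyclic.
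\end{fact}

\begin{definition}
A \emph{period} is an interval $[i\ell,(i+1)\ell)$ of heads. We cut each period after its first $\lceil\ell/2\rceil$ heads and call the two parts \emph{frames}. Frames are numbered from left to right, and the last one may be truncated.
\end{definition}

\section{Lower Bounds}

The first bound below is general. The second shows how far $m^*$ can exceed $\mu$ when the thresholds are far apart.

\begin{theorem}\label{thm:lower}
Under~\eqref{eq:range}, $m^*\ge\mu-2$. If $\eta_j=jg$ for all $j$, $\ell=2u$ and $n=3\ell$, then
\[
m^*\ge\mu+\log g-\log_{s+1}g-5.
\]
\end{theorem}

\begin{lemma}\label{lem:pair}
Let a matrix solve $B(n,\ell,\thr)$, and let $y_t$ be its outcome at head $t$. Then $c(y_t)+c(y_{t+\ell})\ge\ell$ for $0\le t<N-\ell$.
\end{lemma}
\begin{IEEEproof}
Fix a row with counts $w_i$, and consider the steps $i\to i+1$ for $t\le i<t+\ell$.

If the outcome of the row decreases at such a step, then column $i$ holds a one and $w_{i+1}<u$. The burst with head $i+1$ contains the columns $i+1,\dots,t+\ell-1$. Hence column $i$ holds one of the last $u$ ones in the burst with head $t$. There are therefore at most $\min\{w_t,u\}$ decreases.

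If the outcome increases, then column $i+\ell$ holds a one and $w_i<u$. In the same way, this is one of the first $u$ ones in the burst with head $t+\ell$. There are therefore at most $\min\{w_{t+\ell},u\}$ increases.

Summing over the rows gives at most $c(y_t)+c(y_{t+\ell})$ changes, and each of the $\ell$ steps needs at least one.
\end{IEEEproof}

We now prove the two parts of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item Since $N\ge2\ell$, every phase is shared by $j\ge2$ heads. By Lemma~\ref{lem:pair}, at least $\lfloor j/2\rfloor\ge j/3$ of them have an outcome of weight at least $\ell/2$. All outcomes are distinct, so $A(m^*,\ell/2)\ge N/3$. Fact~\ref{fact:A} gives $A(m^*+2,\ell/2)\ge N$.
\item On the heads $0,\dots,g-1$, the counts of a row lie among $g$ consecutive integers, so the row has at most two outcomes there. Thus $m^*\ge\log g$. On the other hand, every word that begins with $s$ has weight at least $\ell/2$, and $N=4sg+1\le(s+1)^3g$. Hence $\mu\le1+\lceil\log_{s+1}N\rceil\le\log_{s+1}g+5$.
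\end{enumerate}

\section{Main Results}

Our matrix has three layers. The \emph{Sketch Scheme} supplies the main term. It is designed for a shorter burst length $\ell'$, and it resolves each block of about $\ell'$ heads once the block is cut into $O(u)$ intervals. The \emph{Refinement Scheme} stretches the sketch to length $\ell$ and adds about $\log g$ rows that separate most nearby intervals. The \emph{Labeling Scheme} removes the remaining collisions with few rows.

\begin{theorem}[Sketch]\label{thm:sketch}
Let $\ell'\ge2u$, $T\ge1$ and $m$ be integers with $A(m,\ell'/2)\ge T$. There are an $m\times T\ell'$ matrix $\mb K$ and an integer $L\in[\ell'/2,\ell']$ with the following property for bursts of length $\ell'$. Cut the heads into consecutive \emph{rounds} of $L$ heads, the last possibly shorter. Then
\begin{enumerate}
\item each round can be partitioned into $O(u)$ resolved intervals;
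\item each round collides with at most $(s\ell'/u)^{O(1)}$ rounds.
\end{enumerate}
\end{theorem}

\begin{definition}
A matrix with $n$ columns is \emph{$(C,D_1,D_2)$-good} if each frame can be partitioned into at most $Cu$ resolved intervals, numbered $0,1,\dots$ from left to right, so that
\begin{enumerate}
\item each interval collides with at most $D_1$ other intervals of its frame whose numbers differ from its own by less than $g$;
\item each frame collides with at most $D_2$ other frames.
\end{enumerate}
\end{definition}

Put $h=\lceil\log g\rceil$ and
\[
\nu=\min\{m\ge0:\ A(m,\ell/2-uh)\ge n/\ell\}.
\]

\begin{theorem}[Refinement]\label{thm:refine}
Under~\eqref{eq:range}, there is a $(C,D_1,D_2)$-good matrix with $\nu+h+2$ rows, where $C=O(1)$, $D_1=O(\min\{g,(\ell/u)^3\})$ and $D_2\le(s\ell/u)^{O(1)}$.
\end{theorem}

\begin{theorem}[Labeling]\label{thm:label}
Under~\eqref{eq:range}, let $C,D_1,D_2$ be integers. Every $(C,D_1,D_2)$-good matrix can be extended to a solution of $B(n,\ell,\thr)$ by appending
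\[
2+4\big(C+C\lceil\log(D_1+1)\rceil+\lceil\log_{s+1}(D_2+1)\rceil\big)
\]
rows.
\end{theorem}

Together the three layers give our main result. Let
\[
\Delta=1+\log\min\{g,\ell/u\}+\log_{s+1}(\ell/u)\le3\log(\ell/u).
\]

\begin{theorem}\label{thm:main}
For arbitrary thresholds and all $\ell\ge2u$ and $n\ge3\ell$, the problem $B(n,\ell,\thr)$ can be solved with $\nu+h+O(\Delta)$ tests, and
\[
\mu-2\le m^*\le\mu+\log g-\log_{s+1}g+O(\Delta).
\]
In particular, $m^*=\mu+O(\log(\ell/u))$ for a single threshold, and $m^*=\mu+O(\log_{s+1}\ell)$ in the saturation model.
\end{theorem}

To evaluate $\mu$, let $P$ range over the probability distributions on $\{0,\dots,s\}$, read division by zero as $\infty$, and put
\[
\mu_0=\min_P\max\Big\{\frac{\ell}{2\sum_jP(j)c_j},\ \frac{\log N}{H(P)}\Big\}.
\]

\begin{theorem}\label{thm:entropy}
Under~\eqref{eq:range}, $\mu_0\le\mu\le\mu_0+O(\sqrt{\mu_0})$. Consequently, $m^*=(1+o(1))\mu_0$ along every sequence of parameters that satisfies~\eqref{eq:range}, $\mu_0\to\infty$ and $\log g-\log_{s+1}g=o(\mu_0)$.
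\end{theorem}

Given $\mu_0\to\infty$, the last condition holds if $s=1$ or if $g$ is bounded. Since $g\le u$ and $\mu_0\ge\ell/(2u)$, it also holds if $\ell/(u\log(2u))\to\infty$.

\begin{remark}\label{rem:fixed}
Fix the thresholds, and let $\bar c$ be the average of $c_0,\dots,c_s$. Let $n\to\infty$ with $\ell\sim\rho\log_{s+1}n$ for a constant $\rho>0$. If $\rho\le2\bar c$, the uniform distribution gives $m^*\sim\log_{s+1}n$, so the first term of~\eqref{eq:sum} is not needed.

If $\rho>2\bar c$, then $m^*$ exceeds~\eqref{eq:old} by a constant factor. Indeed, only the uniform distribution has full entropy, and its mean weight is now too small. Only a point mass has mean weight $u$, and its entropy is zero.

For example, classical tests ($s=u=1$) with $\ell\sim2\log n$ need $(1/p+o(1))\log n\approx1.29\log n$ tests, where $p\approx0.773$ is the positive fixed point of the binary entropy function. Here \eqref{eq:old} and \eqref{eq:sum} evaluate to about $\log n$ and $2\log n$. As another example, with $\ell\sim4\log_3n$ the thresholds $(2,3)$ attain the counting bound asymptotically and the thresholds $(1,3)$ do not.
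\end{remark}

\begin{remark}\label{rem:compare}
The parameters~\eqref{eq:special} satisfy $\log u\le\frac{\ell}{4u}+O(1)$, and so $\log g\le\mu/2+O(1)$. For these parameters, the bounds of Theorem~\ref{thm:main} thus differ by a factor of at most $3/2+o(1)$ as $\mu\to\infty$.

Moreover, take the words that consist of $\lceil\max\{0,\frac{\ell}{2u}-h\}\rceil$ symbols $s$ followed by $\lceil\log_{s+1}\frac n\ell\rceil$ arbitrary symbols. They show that
\[
\nu+h\le\max\Big\{h,\frac{\ell}{2u}\Big\}+\log_{s+1}\frac n\ell+2.
\]
So under~\eqref{eq:special} our scheme never exceeds~\eqref{eq:sum} by more than $O(\Delta)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sketch}}

In this subsection bursts have length $\ell'$. We define a matrix with infinitely many columns and keep the first $T\ell'$. Round $i$ consists of the heads, and also of the columns, in $[iL,(i+1)L)$. Consecutive rounds will be grouped into \emph{laps} of at least $\ell'$ columns each. The matrix has $k$ \emph{active} rows and $m-k$ \emph{passive} rows.

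\underline{Passive rows}: Let $G_0,G_1,\dots$ run through a Gray code on $\{0,\dots,s\}^{m-k}$, then through its reversal, and so on. If column $z$ lies in lap $j$, passive row $r$ has a one there exactly when $z\bmod\ell'<c_{G_j(r)}$.

A burst with head in lap $j$ lies within laps $j$ and $j+1$, and it contains each residue modulo $\ell'$ once. Its count in row $r$ is thus between $c_{G_j(r)}$ and $c_{G_{j+1}(r)}$. Hence
\begin{equation}\label{eq:passive}
\text{the passive outcome in lap $j$ is $G_j$ or $G_{j+1}$.}
\end{equation}

If $\ell'\le16u$, take $k=0$ and $L=\ell'$, and let each round be a lap. There are at most $T\le(s+1)^m$ laps, so~\eqref{eq:passive} gives part 2. Part 1 holds with intervals of one head each.

From now on let $\ell'>16u$, and put
\[
L=\ell'-5,\quad W=\ell'/2-6u,\quad k_0=\lceil(s+1)\ell'/u\rceil.
\]

\underline{A walk through words of nearly equal weight}: The next lemma chooses $k$ and the words that the active rows will display.

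\begin{lemma}\label{lem:walk}
There are an integer $1\le k\le\min\{m,k_0\}$ and a closed walk in $\{0,\dots,s\}^k$ such that
\begin{enumerate}
\item each step changes one coordinate, and each word is the start of at most $ks$ steps;
\item all words on the walk have weight in $(W-2u,W+u]$;
\item the number of steps is at least $2$ and at least $T/(2k_0(s+1)^{m-k})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We claim that at least $T/2$ words of length $m$ have weight at least $\ell'/2$ in their first $\min\{m,k_0\}$ symbols. For $m\le k_0$ this follows from the hypothesis. For $m>k_0$, count the symbols $s$ among the first $k_0$ symbols of a uniformly random word. This number has mean at least $\ell'/u>16$ and variance at most its mean. By Chebyshev's inequality, it is at least $\ell'/(2u)$ with probability at least $3/4$. Since $(s+1)^m\ge T$, the claim follows.

In each of these words, the longest prefix of weight at most $W$ has length between $1$ and $\min\{m,k_0\}$ and has weight above $W-u$. So for some $k$ in this range, the set
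\[
S=\{a\in\{0,\dots,s\}^k:\ W-u<c(a)\le W\}
\]
satisfies $|S|(s+1)^{m-k}\ge T/(2k_0)$.

Form a graph on the words of length $k$ with weight in $(W-2u,W+u]$, joining two words if they differ in exactly one coordinate. Its degrees are at most $ks$. Given $a,a'\in S$, replace the coordinates of $a$ by those of $a'$ one at a time. Choose a replacement that raises the weight if the current weight is at most $c(a')$, and one that lowers it otherwise. Such a replacement exists until $a'$ is reached, and the weight stays within $u$ of $c(a')$.

Thus $S$ lies in one component. This component has at least two vertices, since changing one coordinate of a word in $S$ gives a vertex of the graph. Walk around a spanning tree of the component, using each edge once in each direction. This walk has at least $\max\{2,|S|\}$ steps and satisfies all three conditions.
\end{IEEEproof}

\underline{Loads}: Put $q=\lceil u/k\rceil$, so that $k(q-1)<u\le kq$. We traverse the walk repeatedly and turn it into \emph{load vectors} $v_0,v_1,\ldots\in\{0,\dots,u\}^k$. A word $a$ gives row $r$ the load $c_{a(r)}$. For a step $a\to a'$ that changes row $r^*$, we move the load of $r^*$ monotonically from $c_{a(r^*)}$ to $c_{a'(r^*)}$, in at most $k$ moves of size at most $q$.

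Round $i$ corresponds to the move $v_i\to v_{i+1}$. We call $a$ its \emph{anchor} and $r^*$ its \emph{changing row}. A lap is one traversal of the walk, so it has at least $2L\ge\ell'$ columns. For every $i$,
\begin{equation}\label{eq:load}
\ell'/2-8u<\textstyle\sum_rv_i(r)\le\ell'/2-5u.
\end{equation}

A row of load $u$ is \emph{full}. Along with $v_i$ we keep an order $\pi_i$ of the active rows in which the full rows come last. Apart from this condition, $\pi_0$ is arbitrary. We obtain $\pi_{i+1}$ from $\pi_i$ as follows.
\begin{enumerate}
\item Delete the changing row $r^*$ of round $i$.
\item Move the last five of the remaining full rows, or all of them if there are fewer, to the front of the full rows.
\item Reinsert $r^*$ between the nonfull and the full rows.
\end{enumerate}
The row $r^*$ and the moved rows are \emph{exceptional} in round $i$, and there are at most six of them. The other active rows are \emph{ordinary}. They keep their relative order, and each has load $c_{a(r)}$ in both $v_i$ and $v_{i+1}$.

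\underline{Active rows}: The \emph{tokens} of $v_i$ are the pairs $(r,p)$ with $0\le p<v_i(r)$. \emph{Pass} $p$, for $0\le p<u$, is the list of the tokens $(r,p)$ in the order $\pi_i$. \emph{Segment} $\sigma$, for $0\le\sigma<q$, is the concatenation of the passes $\sigma,\sigma+q,\sigma+2q,\dots$. By~\eqref{eq:load}, the number of tokens in a segment is at most
\[
\sum_r\frac{v_i(r)+q-1}{q}\le\frac{\ell'/2-4}{q}.
\]
Let $b$ be the integer part of the right side. Give the tokens of segment $\sigma$, in order, the \emph{slots} $\sigma b,\sigma b+1,\dots$, and call this assignment \emph{layout} $i$. The slots are distinct, and every slot $x$ satisfies $x\le qb-1$, so $2x+5\le L$.

For each $i$ and each token $(r,p)$ in slot $x$ of layout $i$, put a one in row $r$ and column $iL+2x+4$. All other entries of the active rows are zero.

\begin{lemma}\label{lem:shift}
Let a token of a row that is ordinary in round $i$ have slot $x$ in layout $i$ and slot $x'$ in layout $i+1$. Then $x'-x\in\{-1,0,1\}$ if the row is not full, and $x'-x\in\{4,5,6\}$ if it is full.
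\end{lemma}
\begin{IEEEproof}
We count the tokens that precede the given token in its segment, at first leaving out row $r^*$. The number in earlier passes does not change. The number in the same pass does not change if the row is not full. If the row is full, then exactly five full rows have been moved in front of it. Each of them has a token in every pass, so the number grows by five.

Suppose that $j$ passes of the segment precede the given pass, and that $r^*$ has $\kappa$ tokens in the segment. These lie in its first $\kappa$ passes. So $r^*$ contributes $\min\{\kappa,j+\epsilon\}$, where $\epsilon\in\{0,1\}$ records whether $r^*$ precedes the given row. The load of $r^*$ changes by at most $q$, so $\kappa$ changes by at most one. The same holds for $\epsilon$, and hence for the minimum.
\end{IEEEproof}

Consider the head $iL+\theta$ with $0\le\theta<L$. Its burst ends in column $(i+1)L+\theta+4$, so it contains active ones from layouts $i$ and $i+1$ only. An ordinary token with slots $x$ and $x'$ contributes
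\[
\mathbf 1[\theta<2x+5]+\mathbf 1[\theta\ge2x']
\]
to the count of its row. This equals $1$ except on an interval of values of $\theta$, which we call the \emph{excursion} of the token. By Lemma~\ref{lem:shift} there are two cases.
\begin{itemize}
\item If the row is not full, the excursion is $[2x',2x+5)$ and the contribution there is $2$.
\item If the row is full, the excursion is $[2x+5,2x')$ and the contribution there is $0$.
\end{itemize}
In both cases the excursion has length $3$, $5$ or $7$. Thus a token that is on its excursion at $\theta$ satisfies
\begin{equation}\label{eq:near}
\theta-7<2x'\le\theta+7.
\end{equation}

Let $a$ be the anchor of the round and let $r$ be an ordinary row. If no token of $r$ is on its excursion, the count is $c_{a(r)}$ and the outcome is $a(r)$. If exactly one is, the count is $\eta_{a(r)+1}$ for a nonfull row and $u-1$ for a full row, so the outcome differs from $a(r)$.

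\begin{example}
If all tokens keep their slots, the excursions are $[2x',2x'+5)$. At $\theta=10,11,12,13$, the slots on excursion are $\{3,4,5\}$, $\{4,5\}$, $\{4,5,6\}$ and $\{5,6\}$. Each token thus accounts for two changes per round, which matches Lemma~\ref{lem:pair}.
\end{example}

\underline{Proof of part 1}: The ordinary tokens occur in the same order in layouts $i$ and $i+1$. A \emph{run} is a maximal set of ordinary tokens of one pass that occupy consecutive slots in both layouts. A pass has at most six exceptional tokens in each layout, so there are at most $13u$ runs. The tokens of a run lie in different rows and have the same shift $x'-x$. Their excursions therefore have the form $[2x'+\alpha,2x'+\alpha+e)$, with common values $e\in\{3,5,7\}$ and $\alpha\in\{0,-e\}$.

Let a run occupy the slots $x_0,\dots,x_1$ of layout $i+1$. Its \emph{core} is the possibly empty interval $2x_0+7\le\theta\le2x_1-7$. For $\theta$ in the core, every integer $x'$ that satisfies~\eqref{eq:near} is a slot of the run. Hence no ordinary token outside the run is on its excursion, and the outcome shows which tokens of the run are. Their slots are all the integers $x'$ with
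\[
\theta-\alpha-e<2x'\le\theta-\alpha.
\]
Since $e\ge3$ is odd, this set is nonempty, and its least and greatest elements add up to $\theta-\alpha-(e-1)/2$. So within the core the outcome determines $\theta$, and the core is resolved.

The cores are disjoint subsets of $[0,L)$, and a run of $j$ tokens has a core of at least $2j-15$ heads. By~\eqref{eq:load} there are more than $\ell'/2-14u$ ordinary tokens. So at most $28u+15\cdot13u$ heads of the round lie outside the cores. Taking these heads as singletons proves part 1.

\underline{Proof of part 2}: The first $T\ell'$ columns lie in at most $2T$ rounds. By Lemma~\ref{lem:walk}, they lie in at most $4k_0(s+1)^{m-k}$ laps, so each word occurs $O(k_0)$ times among the relevant $G_j$. By~\eqref{eq:passive}, the rounds that collide with a given round lie in $O(k_0)$ laps.

By~\eqref{eq:near}, at most seven ordinary tokens are on excursion at any head. The active outcome therefore differs from the anchor in at most $7+6=13$ rows. So the anchors of colliding rounds differ in at most $26$ rows, which leaves at most $(ks+1)^{26}$ possible anchors. Each word is the anchor of at most $k^2s$ rounds per lap. A round thus collides with
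\[
O\big(k_0\,k^2s\,(ks+1)^{26}\big)\le(s\ell'/u)^{O(1)}
\]
rounds. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:refine}}

Bursts again have length $\ell$. The following lemma is a one-row form of the construction in~\cite[Lemma~4.3]{li}.

\begin{lemma}\label{lem:flip}
Let $F$ be a set of phases of odd size at most $2u-1$. There is a row whose outcome is always $s-1$ or $s$, and which changes at the step $t\to t+1$ exactly when the phase of $t$ is in $F$.
\end{lemma}
\begin{IEEEproof}
Let $z_0<z_1<\cdots$ be the columns with phase in $F$. Put ones in $z_0,z_2,z_4,\dots$ and in all columns of $u-(|F|+1)/2$ phases outside $F$. There are enough such phases because $\ell\ge2u$. A burst contains $|F|$ consecutive columns $z_i$. Its count is $u$ if the first of them has an even index, and $u-1$ otherwise.
\end{IEEEproof}

\underline{Stretching the sketch}: Put
\[
\lambda=\Big\lfloor\frac{\ell}{2u}\Big\rfloor,\quad d=\min\{h,\lambda-1\},\quad \ell'=\ell-2ud,
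\]
and $T=\lceil n/\ell\rceil$. Then $\ell'\ge2u$. We claim that $A(\nu+2,\ell'/2)\ge T$. If $d=h$, this follows from the definition of $\nu$. Otherwise $\ell'<4u$, and appending two symbols $s$ gives $A(\nu+2,\ell'/2)\ge(s+1)^\nu\ge T$. Let $\mb K$ be the matrix of Theorem~\ref{thm:sketch} with $m=\nu+2$.

Put $t_p=\lfloor p\ell/(2u)\rfloor$. For $0\le p<2u$, \emph{cell} $p$ of a period consists of the phases in $[t_p,t_{p+1})$, and it has $\lambda$ or $\lambda+1$ of them. The first $d$ phases of each cell are \emph{reserved}.

Let $\widetilde{\mb K}$ have zero columns at the reserved phases and the columns of $\mb K$, in order, at the others. It has $T\ell\ge n$ columns, and we keep the first $n$. Let $\phi(t)$ be the number of unreserved columns before column $t$. Then $\phi$ is nondecreasing and $\phi(t+\ell)=\phi(t)+\ell'$. The outcome of $\widetilde{\mb K}$ at head $t$ equals the outcome of $\mb K$ for the burst of length $\ell'$ with head $\phi(t)$.

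\underline{Refinement rows}: If $h\ge1$, let $\gamma_0,\gamma_1,\dots$ repeat a cyclic binary Gray code of length $h$, with period $2^h$. For $0\le j<h$, let $F_j$ contain the phases
\[
t_p+\min\{j,d\}\quad\text{with }p\le2u-2\text{ and }\gamma_p(j)=\gamma_{p+1}(j).
\]
Add the phase $t_{2u-1}+\min\{j,d\}$ if this is needed to make $|F_j|$ odd. Then $|F_j|\le2u-1$. Let row $j$ of $\mb R$ be the row of Lemma~\ref{lem:flip} for $F_j$. If $h=0$, the matrix $\mb R$ is empty. We show that the stack of $\widetilde{\mb K}$ and $\mb R$ is good.

\underline{The constant $C$}: Cut a frame at all cell boundaries and after the first $d$ heads of each cell.

Among the first $d$ heads of a cell $p\le2u-2$, the step from phase $t_p+j$ to the next phase changes no row of $\mb R$ other than row $j$. It does change row $j$, except for at most one value of $j$. One more cut therefore leaves resolved intervals. In cell $2u-1$, we take the first $d\le h\le u$ heads as singletons.

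On the other heads of a cell, $\phi$ increases by one at each step. There we cut wherever $\phi$ enters a new resolved interval of $\mb K$. The image of a frame under $\phi$ meets $O(1)$ rounds, so this adds $O(u)$ cuts in total. Hence $C=O(1)$.

\underline{The bound on $D_2$}: The image of a frame meets $O(1)$ rounds, and the preimage of a round meets $O(1)$ frames. Part 2 of Theorem~\ref{thm:sketch} gives $D_2\le(s\ell/u)^{O(1)}$.

\underline{The bound on $D_1$}: The bound $2g$ is trivial, so assume $h\ge1$. Read the outcomes of $\mb R$ as vectors over $\mathbb F_2$. Crossing a cell $p\le2u-2$ adds $\mathbf 1+\gamma_p+\gamma_{p+1}$ to the outcome. So the outcome at phase $t_p+i$ of such a cell is
\[
z+\gamma_{p'}+p\mathbf 1+\mathbf 1_J\quad\text{for some }p'\in\{p,p+1\}.
\]
Here $z$ depends only on the period, and $J=\{j:\min\{j,d\}<i\}$ is one of at most $d+2$ sets. Within one period, the cells $p\le2u-2$ that contain a given outcome therefore lie in at most $4(d+2)$ residue classes modulo $2^h$.

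An interval lies in one cell and has at most $\lambda+1$ heads. Intervals whose numbers differ by less than $g$ lie in cells whose indices differ by less than $g\le2^h$. Among the cells this close to a given one, each residue class occurs at most twice. So the interval collides with at most $8(d+2)(\lambda+1)+1$ of these cells, where the last term accounts for cell $2u-1$. Each cell contains at most $\lambda+1$ intervals, and $d<\lambda$. Hence $D_1=O(\lambda^3)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:label}}

Inside one frame, the counts of a row can be prescribed almost freely.

\begin{lemma}\label{lem:local}
Let a frame consist of the heads $t,\dots,t+f-1$. Let $w_0,\dots,w_{f-1}$ be integers with $|w_{i+1}-w_i|\le1$. Suppose that this sequence has $\delta$ descents and that $\delta\le w_0\le u$. Then some row, supported on the bursts of this frame, has count $w_i$ at head $t+i$ for every $i$.
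\end{lemma}
\begin{IEEEproof}
Put a one in column $t+i$ if $w_{i+1}<w_i$, and in column $t+\ell+i$ if $w_{i+1}>w_i$. Put $w_0-\delta$ more ones in the columns $t+f-1,\dots,t+\ell-1$. These lie in every burst of the frame, and there are $\ell-f+1>u$ of them. The first count is then $w_0$, and each step changes the count as required.
\end{IEEEproof}

First append the two rows of Lemma~\ref{lem:flip} for $F=\{\lceil\ell/2\rceil-1\}$ and $F=\{\ell-1\}$. Their outcomes determine the frame number modulo $4$.

Frames with the same number modulo $4$ start at least $2\ell$ apart, so their bursts use disjoint sets of columns. One row can therefore serve all of them through Lemma~\ref{lem:local}. A \emph{channel} is a group of four rows, one for each residue. In each frame we prescribe the counts of the row that serves it, and we ignore the other three.

Color the frames greedily with $D_2+1$ colors so that distinct colliding frames get different colors. In each frame, color the intervals greedily with $D_1+1$ colors so that distinct colliding intervals whose numbers differ by less than $g$ get different colors. Append the following channels.
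\begin{enumerate}
\item One channel for each $(s+1)$-ary digit of the frame color. If the digit is $j$, the count is $c_j$ throughout the frame.
\item One channel for each integer $0\le\beta<C$. On interval $i$ its count is $\min\{u,\max\{0,i-\beta u\}\}$.
\item One channel for each integer $0\le\beta<C$ and each bit position of the interval color. On the intervals $i$ with $\lfloor i/u\rfloor=\beta$, the count is $u-1$ plus that bit. It is extended as a constant before and after these intervals, and it is $u$ if there are none.
\end{enumerate}
The first two kinds have no descents. The third kind has at most $u-1$ descents and starts at $u-1$ or $u$. So Lemma~\ref{lem:local} applies to all of them, and the number of new rows is as stated.

Suppose that two heads have the same outcome in the extended matrix. Their frames agree modulo $4$, so the same rows serve both. These frames collide in the original matrix and have the same color, so they are equal.

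Let the two heads lie in the intervals $i\le i'$. The channels of the second kind show that no number $\beta u+\eta_j$, with $0\le\beta<C$ and $1\le j\le s$, lies in $(i,i']$. These numbers include $u,2u,\dots,Cu$, and together with $0$ they have gaps of at most $g$. Hence $i'-i<g$ and $\lfloor i/u\rfloor=\lfloor i'/u\rfloor$. The channels of the third kind now show that the two intervals have the same color. Since they collide, $i=i'$. This interval is resolved, so the heads are equal. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bound is Theorem~\ref{thm:lower}. Theorems~\ref{thm:refine} and~\ref{thm:label} give a solution with $\nu+h+O(\Delta)$ rows, so it remains to compare $\nu$ with $\mu$.

Let $e=\lfloor\log_{s+1}g\rfloor$. Then $e\le h$, and $e\le\mu$ because $(s+1)^\mu\ge N\ge g$. Using Fact~\ref{fact:A}, $N\ge n/2$ and $g\le\ell/2$, we get
\begin{align*}
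A(\mu-e,\ell/2-uh)&\ge A(\mu-e,\ell/2-ue)\\
&\ge\frac{A(\mu,\ell/2)}{(s+1)^e}\ge\frac Ng\ge\frac n\ell.
\end{align*}
Hence $\nu\le\mu-e$, and so
\[
\nu+h\le\mu+\log g-\log_{s+1}g+2.
\]
The term in $g$ vanishes if $s=1$ or $g=1$. In the saturation model we have $g=1$ and $\ell\ge s+1$, so $\Delta=O(\log_{s+1}\ell)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:entropy}}

Choose a word uniformly among those of length $\mu$ and weight at least $\ell/2$. Let $P$ be the average of the distributions of its coordinates. Then $\mu\sum_jP(j)c_j\ge\ell/2$. Subadditivity and concavity of entropy give $\mu H(P)\ge\log N$. Thus $\mu\ge\mu_0$.

Conversely, let $P$ attain $\mu_0$, which is at least $1$. Put $m=\lceil\mu_0\rceil$ and draw a word $a$ from the product distribution $P^m$. Its weight has mean at least $\ell/2$ and variance at most $mu^2$. The variable $-\log_{s+1}P^m(a)$ has mean at least $\log_{s+1}N$. Its variance is $O(m)$, because a symbol $X\sim P$ satisfies
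\[
\Pr[-\log_{s+1}P(X)>1+z]\le(s+1)^{-z}\le2^{-z}
\]
for all $z\ge0$. By Chebyshev's inequality there is an integer $e=O(\sqrt m)$ such that, with probability at least $1/2$,
\[
c(a)\ge\ell/2-eu\quad\text{and}\quad P^m(a)\le(s+1)^e/N.
\]
Hence $A(m,\ell/2-eu)\ge N(s+1)^{-e}/2$. Fact~\ref{fact:A} gives $A(m+2e+1,\ell/2)\ge N$, so $\mu\le\mu_0+O(\sqrt{\mu_0})$.

Finally, $\ell/u\le2\mu_0$ gives $\Delta\le3\log(2\mu_0)$. The asymptotic formula now follows from Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{colbourn}
C.~J. Colbourn, ``Group testing for consecutive positives,'' \emph{Ann. Comb.}, vol.~3, no.~1, pp.~37--41, 1999.

\bibitem{muller}
M.~M\"uller and M.~Jimbo, ``Consecutive positive detectable matrices and group testing for consecutive positives,'' \emph{Discrete Math.}, vol.~279, pp.~369--381, 2004.

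\bibitem{lin}
Y.-L. Lin, C.~Ward, and S.~Skiena, ``Synthetic sequence design for signal location search,'' \emph{Algorithmica}, vol.~67, pp.~368--383, 2013.

\bibitem{bui}
T.~V. Bui, M.~Cheraghchi, and T.~D. Nguyen, ``Improved algorithms for non-adaptive group testing with consecutive positives,'' in \emph{Proc. IEEE ISIT}, 2021, pp.~1961--1966.

\bibitem{emad}
A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4614--4636, 2014.

\bibitem{li}
Y.-H. Li, R.~Gabrys, J.~Sima, I.~Shomorony, and O.~Milenkovic, ``Finding a burst of positives via nonadaptive semiquantitative group testing,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1848--1853; arXiv:2304.01365.

\bibitem{goddyn}
L.~Goddyn and P.~Gvozdjak, ``Binary Gray codes with long bit runs,'' \emph{Electron. J. Combin.}, vol.~10, R27, 2003.

\bibitem{chen}
C.~S. Chen, W.~S. Wong, Y.-H. Lo, and T.-L. Wong, ``Multiset combinatorial Gray codes with application to proximity sensor networks,'' arXiv:2410.15428, 2024.

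\bibitem{wits}
H.~S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~5, pp.~592--593, 1976.

\end{thebibliography}

\end{document}
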